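# Approximating Min-Power Edge-Multi-Covers: Asymmetric Costs and Bipartite Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

The *Min-Power Edge-Multi-Cover* problem (MPEMC) asks for a subgraph of minimum total power in which every node $v$ has at least $r(v)$ neighbors. Kortsarz, Mirrokni, Nutov and Tsanko obtained ratio $O(\log n)$ through the bipartite case, where only one side has requirements. Belgi and Nutov recently obtained ratio 2, and showed that a smaller constant would improve the ratio for Vertex Cover. We go further in two directions, both for arbitrary requirements.

For bipartite MPEMC we give ratio $5/3$, and prove that every ratio below $e/(e-1)\approx1.582$ is NP-hard.

We then let the two ends of an edge have different costs, and measure the asymmetry by a node-based slope $\theta$; MPEMC has $\theta\le1$. We show that ratio 2 persists for all $\theta\le e$. For every $\theta$ and $\varepsilon>0$ we obtain ratio $\sigma+\sigma e^{-\sigma}+\varepsilon$, where $\sigma=\max\{2,1+W(\theta/e)\}$ and $W$ is the Lambert function. This is $\ln\theta-\ln\ln\theta+o(1)$, while the previous bound was about $4\ln\theta$. For $\theta\ge e^2$ every ratio below $\sigma$ is NP-hard, and $\sigma$ is the exact approximation threshold of the bipartite case.

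## 1 Introduction

### 1.1 Motivation

A wireless station pays only for its most expensive link, and lower bounds on the degrees are a basic way to protect a network against failures. Two features are common in this setting. The stations may be split into suppliers and clients, with requirements only at the clients. Also, the two ends of a link may pay different amounts, for example because their energy prices differ. We study how each feature affects approximability.

### 1.2 Notation and basic definitions

Let $\mathcal G=(V,\mathcal E)$ be a loopless multigraph on $n$ nodes. Each edge $f=uv$ has rational costs $c_f^u,c_f^v\ge0$. An assignment of *levels* $\ell:V\to\mathbb R_{\ge0}$ *activates* $f$ if $\ell_u\ge c_f^u$ and $\ell_v\ge c_f^v$. Its *value* is $\sum_v\ell_v$. The *power* of a subgraph is the least value of an assignment that activates all its edges.

If $v$ has level $t$, then the level that $u$ needs in order to be joined to $v$ is
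$$\gamma_v(u,t)=\min\{c_f^u: f=uv\in\mathcal E,\ c_f^v\le t\},$$
where $\min\emptyset=\infty$. This is nonincreasing in $t$. We write $z^+=\max\{z,0\}$, and $e$ always denotes Euler's number.

### 1.3 Problem Formulation

**Activation Edge-Multi-Cover (AEMC):**
*Instance:* A multigraph with costs as above, and integer requirements $r(v)\ge0$.
*Objective:* Find a minimum value assignment whose activated edges give every node $v$ at least $r(v)$ distinct neighbors.

MPEMC is the case where $c_f^u=c_f^v$ for every edge. An instance is *bipartite* if every edge joins a set $A$ of *suppliers* to a disjoint set $B$ of *clients*, and $r=0$ on $A$. We consider only feasible instances, and denote the optimum by $\mathsf{opt}$.

We use the following parameters from [2, 12]. For $r(v)\ge1$, let $\Gamma_v(t)$ be the $r(v)$-th smallest of the numbers $\gamma_v(u,t)$, $u\ne v$. The *base level* and the *repair price* of $v$ are
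$$q_v=\min\{t:\Gamma_v(t)<\infty\},\qquad \rho_v=\min_{t\ge q_v}\{t-q_v+\Gamma_v(t)\}.$$
Both are zero if $r(v)=0$. An instance has *slope at most $\theta$* if $\rho_v\le\theta q_v$ for every $v$.

The *edge slope* is the least $\theta_E\ge1$ such that $c_f^u\le\theta_Ec_f^v$ for every edge and both orders of its ends. Taking $t=q_v$ shows that the slope is at most $\theta_E$. In particular, MPEMC has slope at most 1.

Let $\omega=\omega(\theta)=W(\theta/e)$ be the root of $\omega e^{1+\omega}=\theta$, and let
$$\sigma=\sigma(\theta)=\max\{2,1+\omega(\theta)\}.$$
Then $\sigma=1+\omega$ for $\theta\ge e^2$, and $\sigma=\ln\theta-\ln\ln\theta+o(1)$ as $\theta\to\infty$.

### 1.4 Previous work

**Previous results on MPEMC:** Hajiaghayi et al. [7] gave ratio $O(\log^4n)$. Kortsarz, Mirrokni, Nutov and Tsanko [10] improved it to $O(\log n)$ by reducing to the bipartite case. Cohen and Nutov [3] gave ratio $O(\log r_{\max})$, where $r_{\max}$ is the largest requirement. The best constant was found by Belgi and Nutov.

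**Theorem 1.1 ([2])** *MPEMC admits ratio $2-\frac1{4(r_{\max}+1)}$. A constant ratio $\alpha$ for MPEMC gives ratio $\alpha+\varepsilon$ for Vertex Cover, for every $\varepsilon>0$.*

A constant below 2 for Vertex Cover is excluded under the Unique Games Conjecture [9], and is NP-hard by the recent preprint [13]. The hard instances of [2] are not bipartite. We know of no earlier constant below 2 for bipartite MPEMC with unbounded requirements.

**Previous results on AEMC:** The activation model is due to Panigrahi [14]. For $r_{\max}=1$, Nutov, Kortsarz and Shalom [12] gave ratio $1+\omega(\theta)$. For general requirements, Nutov, Huri and Kortsarz [11] gave ratio $O(\log r_{\max}+\log\min\{\theta_E,n\})$.

Belgi and Nutov [2] gave ratios $2\theta_E$ and $O(\log(2+\min\{\theta_E,n\}))$. In terms of the slope, their Proposition 10 gives any rational ratio $s\ge4\ln2$ with $1+\theta e^{-s/4}\le s$. The best such $s$ is $(4-o(1))\ln\theta$.

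### 1.5 Our Contribution

All our algorithms are deterministic, run in polynomial time, and allow arbitrary requirements. Below, $\varepsilon>0$ is any constant.

**Theorem 1.2** *AEMC with slope at most $\theta$ admits:*

*(i) ratio 2, if $\theta\le e$;*

*(ii) ratio $\sigma+\sigma e^{-\sigma}+\varepsilon$, for every $\theta$.*

**Theorem 1.3** *Bipartite AEMC with slope at most $\theta$ admits:*

*(i) ratio $5/3$, if $\theta\le1$, which includes bipartite MPEMC;*

*(ii) ratio $\sigma+\varepsilon$, for every $\theta$.*

**Theorem 1.4** *Unless P = NP, no polynomial-time algorithm has:*

*(i) ratio $e/(e-1)-\varepsilon$ for bipartite MPEMC;*

*(ii) ratio $1+\omega(\theta)-\varepsilon$ for bipartite AEMC with slope at most $\theta$, for any fixed $\theta>0$, even if $r_{\max}=1$.*

The table lists the resulting bounds, with $\varepsilon$ omitted. The two lower bounds equal to 2 come from Theorem 1.1 and the hardness of Vertex Cover.

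| Instances | Lower bound | Our ratio |
|---|---|---|
| bipartite MPEMC | $e/(e-1)$ | $5/3$ |
| general, $1\le\theta\le e$ | $2$ | $2$ |
| general, $e<\theta<e^2$ | $2$ | $2+2e^{-2}<2.271$ |
| general, $\theta\ge e^2$ | $1+\omega$ | $1+\omega+\omega(1+\omega)/\theta$ |
| bipartite, $\theta\ge e^2$ | $1+\omega$ | $1+\omega$ |

Thus the ratio that [12] achieves for $r_{\max}=1$ extends to all requirements with an additive loss of $O(\ln^2\theta/\theta)$ as $\theta\to\infty$. For $\theta=100$, the bound of [2] is about $9.7$, ours is below $3.74$, and $3.63$ is NP-hard.

**Remark** The second and fifth rows are tight, and the other three leave a gap. Our upper bounds also hold with $\theta_E$ in place of $\theta$. Theorem 1.4(ii) concerns the node-based slope only.

### 1.6 Techniques used

Our starting point is the framework of Belgi and Nutov [2]. It solves a linear program, samples each level from the top $1/s$ fraction of its distribution, repairs the shortages, and derandomizes by conditional expectations. We add two ingredients.

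The first is a sharper bound on the expected shortage, in terms of the node's own level (Lemma 2.1). The closest earlier estimates are both in [2]. One is $1/2$, for symmetric costs and $s=2$, and the other is $e^{-s/4}$. Our proof uses the standard comparison of Bernoulli sums with Poisson variables, as in [1].

The second is to let a node raise its own level after seeing the levels of its neighbors. The cost is bounded by an integral of its shortage (Lemma 2.2). This brings the coefficient of the repair price down to $e^{-s}$.

For the ratio $5/3$ we also choose $s$ at random, as in the random threshold rounding for prize-collecting problems [15, Section 5.7]. The proof of Theorem 1.4(i) places random subsets on a Label Cover instance in the spirit of Feige [5], and uses clones and shared helpers as in [2]. The proof of Theorem 1.4(ii) applies the iteration argument of Guha and Khuller [16].

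Theorems 1.2, 1.3 and 1.4 are proved in Sections 2, 3 and 4.

## 2 Proof of Theorem 1.2

Let $T_v$ consist of $q_v$ and all costs $c_f^v\ge q_v$. An optimal assignment has $\ell_v\in T_v$ for every $v$. We use the relaxation of [2], with nonnegative variables $y_{vt}$ and $a_{vtu}$ for $t\in T_v$ and $u\neq v$. They indicate that $v$ has level $t$, and that at this level $u$ is one of $r(v)$ designated neighbors of $v$.

$$
\begin{aligned}
\min\quad&\sum_v\sum_{t\in T_v}t\,y_{vt}\\
\text{s.t.}\quad&\sum_ty_{vt}=1,\qquad a_{vtu}\le y_{vt},\qquad \sum_ua_{vtu}=r(v)\,y_{vt},\\
&\sum_{t'\le t}a_{vt'u}\le\sum_{t'\ge\gamma_v(u,t)}y_{ut'} .
\end{aligned}\tag{1}
$$

The last constraint is valid because $\gamma_v(u,\cdot)$ is nonincreasing. Fix an optimal solution, and for real $t$ define
$$x_v(t)=\sum_{t'>t}y_{vt'},\qquad L_v=\sum_tt\,y_{vt}=q_v+\int_{q_v}^\infty x_v(t)\,dt .$$
Then $\sum_vL_v\le\mathsf{opt}$.

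To *sample at scale* $s\ge1$, draw independent uniform variables $U_v\in(0,1)$, and let $\ell_v$ be the least $t\in T_v$ with $sx_v(t)\le U_v$. Then $\Pr[\ell_v>t]=\min\{1,sx_v(t)\}$, so
$$\mathbb E\,\ell_v\le q_v+s(L_v-q_v).\tag{2}$$

The *shortage* that $v$ would have at level $t$ is
$$D_v(t)=\big(r(v)-|\{u\ne v:\ell_u\ge\gamma_v(u,t)\}|\big)^+ .$$
It is a nonincreasing, right-continuous, integer-valued function of $t$, and this function is independent of $\ell_v$.

Let $\lambda_v(t)=s(1-x_v(t))$. For $\lambda>1$ let
$$\beta(\lambda)=\max_{d\ge1/e}d\,\exp\big(-ed(\lambda-1)\big)=\begin{cases}\dfrac1{e^2(\lambda-1)}&\text{if }\lambda\le2,\\[2mm] e^{-\lambda}&\text{if }\lambda\ge2.\end{cases}$$
Writing $s-z-1=(s-2)+(1-z)$ in the maximum and using $ed\ge1$ gives
$$\beta(s-z)\le e^{2-s}\beta(2-z)=\frac{e^{-s}}{1-z}\qquad\text{for }s\ge2,\ 0\le z<1.\tag{3}$$

**Lemma 2.1** *For every node $v$ and every $t\ge q_v$:*

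*(i) if $\lambda_v(t)\ge1$, then $\Pr[D_v(t)>0]\le1/2$;*

*(ii) if $\lambda_v(t)>1$, then $\mathbb E\,D_v(t)\le\beta(\lambda_v(t))$;*

*(iii) if $s=2$, then $\mathbb E\,D_v(\ell_v)\le1/e$.*

**Lemma 2.2** *Suppose that $v$ has level $t_0\ge q_v$ and every other node $u$ has level $\ell_u$. In polynomial time, the requirement of $v$ can be met by raising levels by a total of at most*
$$\int_{t_0}^{t_0+\rho_v}D_v(t)\,dt\ \le\ \rho_vD_v(t_0).$$

**Proof:** We first recall from [2] that a shortage $D>0$ at a level $t\ge q_v$ can be repaired at cost $\rho_vD$. Let $\hat t$ attain the minimum that defines $\rho_v$, and raise $v$ to $\max\{t,\hat t\}$. There are at least $r(v)$ nodes $u$ with $\gamma_v(u,\hat t)\le\Gamma_v(\hat t)$, and at least $D$ of them were not joined to $v$. Raise $D$ of these as needed. The cost is at most $\hat t-q_v+D\,\Gamma_v(\hat t)\le\rho_vD$.

Now let $t^*$ be the least $t\ge t_0$ with $D_v(t)=D_v(t_0+\rho_v)$. Raise $v$ to $t^*$ and repair the remaining shortage. This costs at most $t^*-t_0+\rho_vD_v(t^*)$. Since $D_v(t)\ge D_v(t^*)+1$ on $[t_0,t^*)$, the cost is at most the integral. □

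The algorithm is as follows:

1. Solve (1) and sample at a rational scale $s\ge2$.
2. Apply Lemma 2.2 to every $v$ separately, with $t_0=\ell_v$.
3. Give every node the largest level assigned to it in steps 1 and 2.

The result is feasible, and its value is at most
$$\Phi=\sum_v\Big(\ell_v+\int_{\ell_v}^{\ell_v+\rho_v}D_v(t)\,dt\Big).$$

Under any product distribution of the levels, $D_v(t)$ is determined by a sum of independent Bernoulli variables. Its distribution can therefore be computed by dynamic programming. Also, on $[q_v,\infty)$ the function $D_v$ changes only at points of $T_v$. Hence we can fix the levels one by one, by conditional expectations, and obtain value at most $\mathbb E\,\Phi$.

For part (i) of the theorem take $s=2$. By (2) and Lemma 2.1(iii), if $\theta\le e$ then
$$\mathbb E\,\Phi\le\sum_v(2L_v-q_v+\rho_v/e)\le2\,\mathsf{opt}.$$

For part (ii) take $s\ge\sigma$. Since $D_v(\cdot)$ is independent of $\ell_v$,
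$$\mathbb E\int_{\ell_v}^{\ell_v+\rho_v}D_v(t)\,dt\le e^{-s}\rho_v+\int_{q_v}^\infty\Pr[\ell_v\le t]\,\big(\mathbb E\,D_v(t)-e^{-s}\big)^+dt .$$
Put $z=sx_v(t)$. If $z\ge1$, then the last integrand is zero. Otherwise, by Lemma 2.1(ii) and (3), it is at most
$$(1-z)\Big(\frac{e^{-s}}{1-z}-e^{-s}\Big)=e^{-s}z .$$
The last integral is thus at most $se^{-s}(L_v-q_v)$. Together with (2), this gives
$$\mathbb E\,\Phi\le\sum_v\big(q_v+e^{-s}\rho_v+s(1+e^{-s})(L_v-q_v)\big).$$
Since $s\ge1+\omega$, we have $\theta e^{-s}\le\omega\le s-1$, and therefore
$$q_v+e^{-s}\rho_v\le sq_v.\tag{4}$$
So the ratio is at most $s(1+e^{-s})$. A rational $s$ close enough to $\sigma$ gives part (ii).

It remains to prove Lemma 2.1. We need an estimate for Poisson variables. Let $X_\mu$ be Poisson with mean $\mu$, and let $b_k=e^{-k}k^k/k!$ for integers $k\ge1$. Since $(1+1/k)^k<e<(1+1/k)^{k+1}$, the sequence $b_k$ decreases and the sequence $kb_k$ increases. In particular, $kb_k\ge1/e$.

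**Lemma 2.3** *If $z\ge0$ and $\mu\ge k+z$, then $\mathbb E(k-X_\mu)^+\le kb_k\exp(-eb_kz)$.*

**Proof:** Let $G(\mu)=\mathbb E(k-X_\mu)^+$. Then $G'(\mu)=-\Pr[X_\mu<k]$, and a telescoping sum gives $G(k)=kb_k$.

The quotient $-G/G'$ equals $k-\mathbb E[X_\mu\mid X_\mu<k]$. It is nonincreasing, because the derivative of this conditional mean is the conditional variance divided by $\mu$. With $F_k=\Pr[X_k<k]$, it follows that
$$G(\mu)\le G(k+z)\le kb_k\exp\big(-zF_k/(kb_k)\big).$$

So it suffices to show that $F_k\ge ekb_k^2$. For $k=1,2,3$ the quotient $F_k/(ekb_k^2)$ equals $1$, $3e/8$ and $34e^2/243$, and each of these is at least 1. Moreover,
$$F_{k+1}-F_k=b_k-\int_k^{k+1}\frac{e^{-\mu}\mu^k}{k!}\,d\mu\ge0,$$
since the integrand is at most $b_k$. Thus for $k\ge4$, Stirling's inequality $k!\ge\sqrt{2\pi k}\,(k/e)^k$ gives
$$F_k\ge F_4=\tfrac{71}3e^{-4}>0.433>\frac e{2\pi}\ge ekb_k^2 .\qquad\square$$

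**Proof of Lemma 2.1:** Assume $r=r(v)\ge1$. Divide $(0,s]$ into consecutive intervals of lengths $sy_{vt}$, in increasing order of $t\in T_v$. The interval of $t$ ends at $\lambda_v(t)$. On this interval set $\alpha_u=a_{vtu}/y_{vt}$. Then $0\le\alpha_u\le1$ and $\sum_u\alpha_u=r$ throughout $(0,s]$.

Define
$$p_u(\lambda)=\min\Big\{1,\int_0^\lambda\alpha_u\Big\}.$$
Let $N(\lambda)$ be a sum of independent Bernoulli variables with means $p_u(\lambda)$, and let $\Delta(\lambda)=\mathbb E(r-N(\lambda))^+$. The function $\Delta$ is nonincreasing. By the last constraint of (1),
$$\Pr[\ell_u\ge\gamma_v(u,t)]\ge p_u(\lambda_v(t)).$$
Hence $D_v(t)$ is stochastically dominated by $(r-N(\lambda_v(t)))^+$.

No truncation occurs up to $\lambda=1$, so $\mathbb E\,N(1)=r$. Jogdeo and Samuels [8] proved that if a sum of independent Bernoulli variables has an integer mean, then this mean is a median. Thus $\Pr[N(1)<r]\le1/2$, which gives (i).

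Let $H(\lambda)=\{u:p_u(\lambda)=1\}$ and $k(\lambda)=r-|H(\lambda)|$. The function $k$ is nonincreasing. So $K=\{\lambda\in[1,s]:k(\lambda)\ge1\}$ is an initial interval of $[1,s]$, possibly empty, and $\Delta=0$ on $[1,s]\setminus K$.

Except at finitely many points, the derivative of $\mathbb E\,N(\lambda)$ is $\sum_{u\notin H(\lambda)}\alpha_u\ge k(\lambda)$. Therefore, for $\lambda\in K$,
$$\sum_{u\notin H(\lambda)}p_u(\lambda)=\mathbb E\,N(\lambda)-|H(\lambda)|\ge k(\lambda)+\int_1^\lambda k(\xi)\,d\xi .$$

Replacing independent Bernoulli variables by Poisson variables with the same means cannot decrease the expectation of a convex function of their sum. Apply this to the nodes outside $H(\lambda)$, and put $d(\lambda)=k(\lambda)b_{k(\lambda)}$. Lemma 2.3 gives
$$\Delta(\lambda)\le d(\lambda)\exp\Big(-e\,b_{k(\lambda)}\int_1^\lambda k(\xi)\,d\xi\Big)\le d(\lambda)\exp\Big(-e\int_1^\lambda d(\xi)\,d\xi\Big).\tag{5}$$
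The second inequality holds because $b_{k(\lambda)}\ge b_{k(\xi)}$ for $\xi\le\lambda$.

On $K$ the function $d$ is nonincreasing and at least $1/e$. So (5) is at most $d(\lambda)\exp(-ed(\lambda)(\lambda-1))\le\beta(\lambda)$, which gives (ii).

Finally, the right side of (5) is the derivative of $-\frac1e\exp(-e\int_1^\lambda d)$. Hence $\int_1^s\Delta\le1/e$. For $s=2$ we have $\lambda_v(\ell_v)\ge2-U_v$, and so
$$\mathbb E\,D_v(\ell_v)\le\mathbb E\,\Delta(2-U_v)=\int_1^2\Delta\le1/e .\qquad\square$$

## 3 Proof of Theorem 1.3

In a bipartite instance the level of a client matters only to that client. It can therefore be chosen after the suppliers are sampled. Set $\beta(1)=\infty$, and for $g>0$ define the nonincreasing function
$$h_g(\lambda)=\begin{cases}1&\text{if }\lambda<1,\\ \min\{1/2,\ (\beta(\lambda)-g)^+\}&\text{if }\lambda\ge1.\end{cases}$$

**Lemma 3.1** *Let $s>1$ be rational and let $g\ge\beta(s)$. For a bipartite instance, one can find in polynomial time a feasible assignment of value at most*
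$$s\sum_{v\in A}L_v+\sum_{v\in B}\Big(q_v+g\rho_v+\int_{q_v}^\infty h_g\big(s(1-x_v(t))\big)\,dt\Big).\tag{6}$$

**Proof:** Sample the suppliers at scale $s$. By (2), their expected value is at most the first sum.

Let $\mu\in(1,s)$ satisfy $\beta(\mu)=g+1/2$. For a client $v$, let $t_1\le t_2$ be the least levels in $T_v$ with $\lambda_v(t_1)\ge1$ and $\lambda_v(t_2)\ge\mu$. If $D_v(t_1)=0$, give $v$ the level $t_1$. Otherwise give it the level $t_2$ and apply Lemma 2.2. The cost is at most
$$t_1+(t_2-t_1)\mathbf 1[D_v(t_1)>0]+\int_{t_2}^{t_2+\rho_v}D_v(t)\,dt.\tag{7}$$
By Lemma 2.1(i) and (ii), the expectation of (7) is at most
$$t_1+\frac{t_2-t_1}2+g\rho_v+\int_{t_2}^\infty\big(\beta(\lambda_v(t))-g\big)^+dt .$$
This is exactly the term of $v$ in (6).

The algorithm need not compute $\mu$. For each client it can use the pair $t_1\le t_2$ in $T_v$ that minimizes the expectation of (7). It then fixes the levels of the suppliers by conditional expectations, as in Section 2. □

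For part (ii) of the theorem, take a rational $s\in[\sigma,\sigma+\varepsilon]$ and $g=e^{-s}$. We claim that $h_g(s-z)\le z$ for $0\le z\le s$.

- For $z\ge1$ this holds because $h_g\le1$.
- For $1/2\le z<1$ we have $s-z>1$, so $h_g(s-z)\le1/2$.
- For $z<1/2$, inequality (3) gives $h_g(s-z)\le e^{-s}z/(1-z)\le z$.

Thus the integral in (6) is at most $s(L_v-q_v)$. By (4), the value (6) is at most $s\cdot\mathsf{opt}$.

Part (i) rests on the following choice of the scale.

**Lemma 3.2** *There is a random variable $s$, whose values are multiples of $0.001$ in $[1.21,3]$, such that*
$$\mathbb E\,s\le\tfrac53\qquad\text{and}\qquad\mathbb E\,h_{2/3}(sy)\le\tfrac53(1-y)\quad\text{for all }y\in[0,1].$$

Since $\beta(1.21)<2/3$, Lemma 3.1 applies with $g=2/3$ to every such value of $s$. We try them all and return the best solution. Its value is at most the expectation of (6). If $\rho_v\le q_v$ for all $v$, this expectation is at most
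$$\tfrac53\sum_{v\in A}L_v+\sum_{v\in B}\Big(q_v+\tfrac23q_v+\tfrac53(L_v-q_v)\Big)\le\tfrac53\,\mathsf{opt}.$$

**Proof of Lemma 3.2:** Let $\kappa=1.0825$ and let $\tau$ be uniform on $[2/5,1]$. Let $s$ be $\max\{1.21,\kappa/\tau\}$, rounded up to a multiple of $0.001$. Then $s\le3$, and
$$\mathbb E\,s\le\tfrac53\Big(\kappa\ln\frac{2.5\kappa}{1.21}+1.21-\kappa\Big)+0.001<\tfrac53\cdot0.999+0.001<\tfrac53 .$$

Let $\Lambda$ be independent of $\tau$. With probability $1/2$ it equals 1, and otherwise it is uniform on $[1.12,1.21]$. Thus $\mathbb E\,\Lambda=\kappa$.

We have $h_{2/3}(\lambda)\le\Pr[\Lambda>\lambda]$ for all $\lambda$. This is clear for $\lambda\le1.12$. For larger $\lambda$ it holds because $\beta-2/3$ is convex and decreasing, is below $1/2$ at $1.12$, and is negative at $1.21$. Since $\tau$ has density $5/3$,
$$\mathbb E\,h_{2/3}(sy)\le\Pr[\Lambda>1.21y,\ \tau>\kappa y/\Lambda]\le\tfrac53\,\varphi(y),$$
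where
$$\varphi(y)=\mathbb E\big[(1-\kappa y/\Lambda)\,\mathbf 1[\Lambda>1.21y]\big].$$
We show that $\varphi(y)\le1-y$.

If $y\le1/\kappa$, then $1-\kappa y/\Lambda\ge0$ always. By Jensen's inequality, $\varphi(y)\le1-\kappa y\,\mathbb E[1/\Lambda]\le1-y$.

If $y>1/\kappa$, then $1.21y>1$, so the atom of $\Lambda$ does not contribute. Elsewhere $\Lambda$ has density at most $1/0.18$. Using $\ln(1/y)\ge2(1-y)/(1+y)$, we get
$$\varphi(y)\le\frac1{0.18}\int_{1.21y}^{1.21}\Big(1-\frac{\kappa y}\lambda\Big)d\lambda\le\frac{1-y}{0.18}\Big(1.21-\frac{2\kappa y}{1+y}\Big)\le1-y.$$
The last step holds because $2\kappa y/(1+y)>2\kappa/(\kappa+1)>1.03$. □

## 4 Proof of Theorem 1.4

### 4.1 Bipartite MPEMC

An instance of *$h$-Label Cover* consists of an $h$-uniform hypergraph with hyperedge multiset $\mathcal F$, and maps $\pi_{f,v}:[n_1]\to[n_2]$ for $v\in f\in\mathcal F$. A labeling gives every vertex a label in $[n_1]$. It *strongly satisfies* $f$ if the labels of all vertices of $f$ have the same image. It *weakly satisfies* $f$ if the labels of some two of them do.

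The instance is *$\delta$-smooth* if for every vertex $v$ and labels $i\ne i'$, at most a $\delta$ fraction of the hyperedges $f\ni v$ have $\pi_{f,v}(i)=\pi_{f,v}(i')$.

**Theorem 4.1 ([6, Section 5 and Appendix D])** *For every $h\ge2$ and $\delta>0$ there are constants $n_1,n_2$ for which it is NP-hard to distinguish between the following $\delta$-smooth instances.*

*Yes: some labeling strongly satisfies all hyperedges.*

*No: every labeling weakly satisfies at most a $\delta$ fraction of the hyperedges.*

Fix an integer $m\ge1$, and let
$$h=27m^3,\qquad\delta=\frac1{18h^3},\qquad J=\lfloor em\rfloor.$$
For $j\in[J]$ let $p_j=\min\{1,m/j\}$. Let $P_j$ be the distribution of a subset of $[n_2]$ that contains each element independently with probability $p_j$.

Given an instance from Theorem 4.1, put $M=m|\mathcal F|J2^{n_2}$. A *block* is the following bipartite graph.

- For every vertex $v$ and label $i$ there are $M$ suppliers, called the *clones* of $(v,i)$.
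- For every $f\in\mathcal F$, $j\in[J]$ and $Y\subseteq[n_2]$ there is a client $(f,j,Y)$ with requirement $hM$.
- This client is joined to all clones of the pairs $(v,i)$ with $v\in f$ and $\pi_{f,v}(i)\in Y$. Each such edge costs $c_v=\deg(v)/(h|\mathcal F|M)$.

A block has $M/m$ clients. Also, $c_v\le1/M$ and $\sum_vMc_v=1$.

The MPEMC instance consists of $mhM$ disjoint blocks and $hM$ further suppliers, called *helpers*. Every client $(f,j,Y)$ of every block is joined to every helper at cost $P_j(Y)/(m|\mathcal F|)\le1$. The instance is bipartite, feasible, and of polynomial size.

Since $m$ is arbitrary, part (i) of Theorem 1.4 follows from the next two lemmas.

**Lemma 4.2** *In the Yes case, $\mathsf{opt}$ is at most $e-1+3/m$ times the number of blocks.*

**Proof:** Fix a labeling that strongly satisfies all hyperedges. In every block, for every vertex $v$ with label $i$, give level $c_v$ to all clones of $(v,i)$. This costs 1 per block. Give level 1 to the helpers, which costs $1/m$ per block.

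If $Y$ contains the common image at $f$, then the client $(f,j,Y)$ gets $hM$ neighbors at level $1/M$. Such clients cost at most $1/m$ per block. The remaining clients use the helpers, and their cost per block is
$$\frac1m\sum_{j=1}^J(1-p_j)=\frac{J-m}m-\sum_{j=m+1}^J\frac1j\le e-1-\ln\frac{em}{m+1}\le e-2+\frac1m .\qquad\square$$

**Lemma 4.3** *In the No case, every feasible subgraph has power at least $e-3/m$ in every block.*

**Proof:** Fix a block. Let $\xi_{vi}\in[0,1]$ be the fraction of the clones of $(v,i)$ that have an incident edge in the subgraph. For $f\in\mathcal F$ and $y\in[n_2]$ define
$$X_{fy}=\frac1h\sum_{v\in f}\ \sum_{i:\,\pi_{f,v}(i)=y}\xi_{vi},\qquad\mu_f=\sum_yX_{fy}.$$
The total power of the clones is $\mathbb E_f\,\mu_f$, where $f$ is uniform in $\mathcal F$.

Call $f$ *light* if $\mu_f\le3$. Let $Z_f=\sum_yX_{fy}^2$ if $f$ is light, and $Z_f=0$ otherwise. We claim that
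$$\mathbb E_f\,Z_f\le4/h.\tag{8}$$

Let $V'$ be the set of vertices with $\sum_i\xi_{vi}\le3h$. Every light hyperedge is contained in $V'$. For light $f$, the quantity $h^2Z_f$ is the sum of $\xi_{vi}\xi_{v'i'}$ over $v,v'\in f$ and labels with $\pi_{f,v}(i)=\pi_{f,v'}(i')$. We split its terms into three groups.

- The terms with $v=v'$ and $i=i'$ sum to at most $h\mu_f\le3h$.
- The terms with $v=v'$ and $i\ne i'$ contribute at most $h(3h)^2\delta$ to the expectation, by smoothness.
- For the terms with $v\ne v'$, label the vertices independently so that each $v\in V'$ gets label $i$ with probability at least $\xi_{vi}/(3h)$. The terms of one ordered pair $v,v'$ sum to at most $(3h)^2$ times the probability that $f$ is weakly satisfied. So this group contributes at most $h^2(3h)^2\delta$ to the expectation.

Thus $\mathbb E_f\,Z_f\le3/h+18h^2\delta=4/h$, which proves (8).

A client $(f,j,Y)$ must use a helper unless $\sum_{y\in Y}X_{fy}\ge1$. Let $f$ be light and let $m\mu_f+1\le j\le J$. For $Y\sim P_j$, this sum has mean
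$$p_j\mu_f\le1-\frac1j\le1-\frac1{3m},$$
and variance at most $Z_f/4$. By Chebyshev's inequality, it reaches 1 with probability at most $9m^2Z_f/4$.

The number of such $j$ is at least $em-m\mu_f-2$ and at most $3m$. Hence the clients of $f$ have total power at least
$$\frac1{|\mathcal F|}\Big(e-\mu_f-\frac2m-\frac{27m^2}4Z_f\Big).$$
If $f$ is not light, this bound is negative and holds trivially. Now sum over $f$, add the power of the clones, and use (8). The total is at least $e-2/m-27m^2/h=e-3/m$. □

### 4.2 Bounded slope

We use the theorem of Dinur and Steurer [4]: for every constant $\eta>0$, it is NP-hard to approximate Set Cover on $N$ elements within $(1-\eta)\ln N$.

Since $\omega$ is continuous, we may assume that $\theta$ is rational. Suppose that some algorithm has ratio $\alpha<1+\omega$.

For $w>0$, the minimum of $1+wz+\theta e^{-z}$ over real $z$ is $1+w+w\ln(\theta/w)$. At $w=\omega$ this equals $(1+\omega)^2>\alpha(1+\omega)$. So there are a rational $w>0$ and a constant $\delta>0$ with
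$$1+wz+\theta e^{-z}\ge\alpha(1+w)+\theta\delta\qquad\text{for all }z.\tag{9}$$

Take a Set Cover instance on $N$ elements with optimum $k$. We may assume that $k$ is known, by trying all values. Build an AEMC instance as follows.

- Every element is a client with requirement 1, and every edge costs 1 at its client.
- Every set is a supplier joined to its elements, with cost $wN/k$ at the supplier.
- Every element is also joined to a private supplier, with cost $\theta$ at the supplier.

The slope is at most $\theta$, and $\mathsf{opt}\le(1+w)N$.

Suppose that the algorithm uses $zk$ sets, and that they leave $\nu N$ elements uncovered. Then $1+wz+\theta\nu\le\alpha(1+w)$. Hence $z\le C$, where $C=\alpha(1+w)/w$. By (9),
$$\nu\le e^{-z}-\delta\le e^{-z-\delta}\le e^{-(1+\delta/C)z}.$$

Repeat the construction on the uncovered elements, with the same $k$, until none remain. Every round makes progress, since $\nu\le e^{-\delta}$. At least one element is uncovered before the last round, so the values of $z$ in the earlier rounds sum to at most $\ln N/(1+\delta/C)$. We obtain a cover of size at most
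$$k\Big(\frac{\ln N}{1+\delta/C}+C\Big).$$
By [4], this implies P = NP, which proves part (ii) of Theorem 1.4.
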